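# DENSITY ESTIMATION IN BESOV SPACES BY AVERAGING OVER SUBSAMPLES

Claude

*Autonomous unpublished manuscript*

### Exact rates between linear estimators and block thresholding

**Abstract**

Linear density estimators are suboptimal over spatially inhomogeneous Besov classes, and thresholding repairs the defect. This paper determines how much nonlinearity the repair requires. An estimator has order $k$ if it is a sum of arbitrary functions of at most $k$ of the $n$ observations. For bounded densities on $[0,1]$ in a ball of $B^s_{p,q}$, with $2/(2s+1)<p<2$, the minimax mean integrated squared error among such estimators is found up to constants for every $k$. The optimal rate is attainable if and only if $k$ is at least a constant multiple of $n^{\min(s,1/p)/(2s+1)}$. The upper bounds come from a polynomial form of block thresholding. Given a bound on the density, a version of order $O(\sqrt n)$ is both globally and locally adaptive over Hölder classes. No estimator of order $o(\sqrt n)$ is globally adaptive uniformly over an unbounded interval of smoothness. Two common kinds of averaging need much larger subsamples on the same Besov balls. Averaging over disjoint groups is rate optimal only if the number of groups stays bounded, and averaging polynomially bounded base estimators requires subsamples of size at least $cn/\log n$.

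*MSC*: Primary 62G07; secondary 62G20, 62C20.
*Key words and phrases.* Wavelets, density estimation, block thresholding, U-statistics, bagging, Besov class.

## 1. Introduction

The case for wavelet thresholding rests on a comparison with linear methods. When smoothness is unevenly distributed in space, no linear estimator attains the minimax rate. This was shown for regression by Nemirovskii et al. (1985) and Donoho and Johnstone (1998), and for densities by Donoho et al. (1996). Thresholding closes the gap. Hall et al. (1998) showed that thresholding in blocks attains the rate $n^{-2s/(2s+1)}$ adaptively, even for densities with many jumps. Chicken (2001) and Chicken and Cai (2005), following Cai (1999), used blocks of length $\log n$ to obtain the optimal global and local rates with one estimator.

These results compare two extremes. A linear estimator is a sum of terms that each involve one observation, while a threshold rule lets all $n$ observations interact. Between them lie the estimators of *order* $k$, which are sums of terms that each involve at most $k$ observations. They include U-statistics and V-statistics of degree $k$. They also include every average of base estimators fitted to subsamples of size $k$, as in subagging (Bühlmann and Yu (2002)), subsampled forests (Mentch and Hooker (2016), Wager and Athey (2018)) and divide-and-conquer estimation (Zhang et al. (2015)). It is natural to ask how large $k$ must be before the benefits of thresholding appear.

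This paper answers the question for bounded densities under integrated squared error. Consider a ball of $B^1_{1,\infty}$, where the linear rate is $n^{-1/2}$ and the minimax rate is $n^{-2/3}$. The best rate of an estimator of order $k$ turns out to be

$$n^{-2/3}+(nk)^{-1/2}.$$

Thus a bounded order gains nothing over linearity, a logarithmic order gains only a logarithm, and order $n^{1/3}$ is necessary and sufficient for optimality. Formulas of this kind are obtained for all Besov balls with $2/(2s+1)<p<2$ and for densities with a growing number of jumps. The order needed to adapt over an interval of Hölder exponents is also found, and at that order local and global adaptivity hold together.

The form of the averaging matters as well. In the same example, the best average over $m$ disjoint groups has rate $\min\{n^{-1/2},n^{-2/3}m^{1/3}\}$, whatever is computed within the groups. Overlapping subsamples of size $o(n/\log n)$ cannot give the minimax rate either, if the base estimators are bounded by a power of $n$.

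Lower bounds of this type appear to have been known only for $k=1$. Buja and Stuetzle (2016) observed that bagged functionals have finite von Mises expansions. Szabó and van Zanten (2019) and Banerjee et al. (2019) exhibited failures of particular distributed procedures. Schramm and Wein (2022) bounded the Bayes risk of low-degree polynomials under planted priors, as evidence of computational hardness. The obstruction here is not computational, since thresholding is fast. It comes from the requirement that one polynomial work for coefficients of every size.

Section 2 defines the function classes and the order of an estimator. Section 3 constructs the estimator and states the theorems, which are proved in section 4.

## 2. Definitions and Notation

### *2.1 Wavelets*

Fix a continuous, compactly supported orthonormal wavelet $\psi$ of Daubechies (1992). After periodization, the constant function and the functions $\psi_{ij}$, $i\ge0$, $0\le j<2^i$, form an orthonormal basis of $L_2[0,1]$. A density is written as

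$$f=1+\sum_{i\ge0}\sum_j\beta_{ij}\psi_{ij},\qquad \beta_{ij}=\int f\psi_{ij},$$

and $\beta_i$ denotes the vector of coefficients at level $i$. There is a constant $C_\psi$ such that each $\psi_{ij}$ is supported on an arc of length at most $C_\psi2^{-i}$, each point lies in at most $C_\psi$ arcs of a given level, and

$$\sum_j|\psi_{ij}(x)|\le C_\psi2^{i/2},\qquad \int|\psi_{ij}|\le C_\psi2^{-i/2}. \tag{1}$$

### *2.2 Besov, Hölder and piecewise smooth classes*

Fix $A>1$, and let $\mathcal D(A)$ be the densities on $[0,1]$ that are bounded by $A$. The Besov ball is defined through its coefficients:

$$F^s_{p,q}(M,A)=\Big\{f\in\mathcal D(A):\ \big\|\big(2^{i(s+1/2-1/p)}\|\beta_i\|_p\big)_{i\ge0}\big\|_{q}\le M\Big\}.$$

For sufficiently regular $\psi$ this is equivalent to the usual definition in the ranges used below. The Hölder ball is $H^s(M,A)=F^s_{\infty,\infty}(M,A)$. The value $s=0$ is allowed here, and (1) gives $H^0(AC_\psi,A)=\mathcal D(A)$.

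As in Hall et al. (1998), let $V^s_{d,\tau}(M,A)$ consist of the $f\in\mathcal D(A)$ of the form $f_1+f_2$. Here the coefficients of $f_1$ satisfy $\|\beta_i\|_2\le M2^{-is}$, and $f_2$ is a piecewise polynomial of degree at most $d$ with at most $\tau$ breakpoints. This class contains $F^s_{p,q}(M,A)$ for all $p\ge2$. When it is used, $\psi$ is assumed orthogonal to polynomials of degree $d$.

For local risk, let $[x_0-\delta,x_0+\delta]\subset(0,1)$. The class $\Lambda^s(M,x_0,\delta)$ consists of the $f\in\mathcal D(A)$ for which some polynomial $P$ of degree less than $s$ satisfies

$$|f(x)-P(x)|\le M|x-x_0|^s\qquad\text{for }|x-x_0|\le\delta .$$

When it is used, $\psi$ is assumed orthogonal to polynomials of degree less than $s$.

### *2.3 The order of an estimator*

Let $X_1,\dots,X_n$ be independent with density $f$. An estimator has *order $k$* if

$$\hat f=\sum_{S\subset\{1,\dots,n\},\ |S|\le k}h_S(X_a:a\in S). \tag{2}$$

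The $h_S$ are arbitrary measurable functions with values in $L_2[0,1]$, whose norms are integrable under the uniform density. Order 1 gives the linear estimators. Order $n$ gives every estimator with finite risk at the uniform density. Auxiliary randomization, such as a random choice of subsamples, can be integrated out without increasing the risk or the order.

For a class $\mathcal F$, put

$$R_k(\mathcal F)=\inf_{\hat f\text{ of order }k}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_2^2 .$$

Two subfamilies will also be considered.

- If $n=mk$, a *split-sample* estimator is one in which $S$ ranges over $m$ fixed disjoint sets of size $k$. Its minimax risk is denoted by $R^{\rm split}_m$.
- For fixed $D>0$, an estimator of order $k$ is *$D$-bounded* if $\sum_S\sup\|h_S\|_2\le n^D$. Any convex combination of base estimators with $L_2$ norms at most $n^D$ is of this kind. Its minimax risk is denoted by $R^D_k$.

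Positive constants $c$ and $C$ may change from line to line. They may depend on $\psi$, $D$ and the fixed parameters of the class, but not on $n$, $k$, $m$ or $\tau$. The notation $x\asymp y$ means $cy\le x\le Cy$. The theorems hold for all sufficiently large $n$.

## 3. Density Estimation

### *3.1 The Polynomial Threshold*

Block thresholding multiplies a block of empirical coefficients by the indicator that its norm exceeds a threshold. Here the indicator is replaced by a polynomial, and the resulting function of the true coefficients is estimated without bias. Unbiased estimation of polynomial approximations is familiar from work on nonsmooth functionals (Lepski et al. (1999), Cai and Low (2011)).

Let $l\ge1$ be an integer and let $0<t<b$. Let $\kappa$ be the smallest odd integer not less than $b/t$, and define

$$Q(\zeta)=\frac{\sin\kappa\varphi}{\kappa\sin\varphi}\quad\text{where }\sin\varphi=\frac{\zeta}{2b},\qquad G(v)=(2l+1)\binom{2l}{l}\int_0^v x^l(1-x)^l\,dx .$$

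Then $Q$ is an even polynomial of degree $\kappa-1$, and $G(v)+G(1-v)=1$. The threshold function is

$$w(\zeta)=1-G\big(Q(\zeta)^2\big). \tag{3}$$

It is near 0 when $|\zeta|$ is much smaller than $t$, and near 1 from a multiple of $t$ up to $b$. The device of sharpening a crude approximation by composing it with $G$ is used by Diakonikolas et al. (2010).

For a block $B$ of indices at one level, and $z\in\mathbb C^B$, write $z\cdot z=\sum_j z_j^2$ and put

$$g_j(z)=z_j\,w\big((z\cdot z)^{1/2}\big),\qquad j\in B. \tag{4}$$

Since $w$ is even, $g_j$ is a polynomial. Since $\kappa\le3b/t$, its degree is at most $18lb/t$.

Let $\xi_a=(\psi_{ij}(X_a))_{j\in B}$ and $(n)_h=n(n-1)\cdots(n-h+1)$. A real polynomial $g$ of degree at most $n$ has the U-statistic

$$\hat g=\sum_{h=0}^{\deg g}\frac1{h!\,(n)_h}\sum_{a_1,\dots,a_h\text{ distinct}}g^{(h)}(0)[\xi_{a_1},\dots,\xi_{a_h}], \tag{5}$$

where $g^{(h)}$ is the $h$th derivative, regarded as a multilinear form.

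### *3.2 The Density Estimator*

The estimator is specified by an order $k\le n$, a starting level $i_0$, and an envelope

$$e_i=M_02^{-i(\alpha_0+1/2)},\qquad\alpha_0\ge0 .$$

It is intended for densities in $\mathcal D(A)$ with $|\beta_{ij}|\le e_i$. Put $\sigma^2=3A/n$. For $i\ge i_0$, let

$$l_i=i-i_0+1,\qquad b_i=e_i\sqrt{l_i},\qquad t_i=\max\Big\{K\sigma\sqrt{l_i},\ \frac{18\,l_ib_i}{k}\Big\}, \tag{6}$$

where $K$ is the absolute constant of lemma 3. Thresholds growing like $\sqrt{i-i_0}$ go back to Delyon and Juditsky (1996).

Divide level $i$ into consecutive blocks of length $l_i$, the last possibly shorter. If $t_i<b_i$, let $\tilde\beta_{ij}$ be the U-statistic of (4), with $(l,t,b)=(l_i,t_i,b_i)$ and $B$ the block containing $j$. If $t_i\ge b_i$, which is the case for all large $i$, let $\tilde\beta_{ij}=0$. For $i<i_0$, let $\tilde\beta_{ij}=n^{-1}\sum_a\psi_{ij}(X_a)$. The estimator is

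$$\hat f=1+\sum_{i\ge0}\sum_j\tilde\beta_{ij}\psi_{ij}. \tag{7}$$

By the second term in $t_i$, it has order $k$.

### *3.3 Convergence Rates*

The first theorem gives the whole range of rates between linear and unrestricted estimation.

**Theorem 1** *Let $s>0$, $2/(2s+1)<p<2$, $0<q\le\infty$, and $\gamma=\max\{sp,\ 2s+1-2/p\}$. Uniformly in $1\le k\le n$,*

$$R_k\big(F^s_{p,q}(M,A)\big)\asymp n^{-2s/(2s+1)}+n^{-\gamma/(\gamma+1)}\,k^{-(2-p)/(\gamma+1)} .$$

*The upper bound is attained by (7). In particular, the minimax rate is attainable with order $k$ if and only if $k$ is at least a constant multiple of $n^{\min(s,1/p)/(2s+1)}$.*

For $k=1$ and $s>1/p$, this is the linear rate of Donoho et al. (1996).

The reason for the formula is as follows. The mean of an estimated coefficient is a polynomial of degree $k$ in the true coefficient. Its slope at zero must be small, or the many empty coefficients would contribute too much variance. A polynomial that remains controlled on $[-e_i,e_i]$ needs a distance of about $e_i/k$ to change its slope. Coefficients smaller than this are therefore lost, even when they lie far above the noise level.

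Jumps have a similar effect.

**Theorem 2** *Let $s>0$. Uniformly in $1\le k\le n$ and $3\le\tau\le n^{1/(2s+1)}/(\log n)^2$,*

$$R_k\big(V^s_{d,\tau}(M,A)\big)\asymp n^{-2s/(2s+1)}+\frac1k\sqrt{\frac\tau n}.$$

When the smoothness is unknown, a large order is needed even on Hölder balls. For $0\le s_0<s_1\le\infty$, put

$$k_n=n^{(s_1-s_0)/(2s_1+1)},$$

with $k_n=\sqrt n$ if $s_1=\infty$.

**Theorem 3** *(a) There is an estimator (7) of order at most $Ck_n$, depending only on $s_0,s_1,M,A$ and $\psi$, with the following properties. For every finite $s\in(0,s_1]$, every $M'>0$ and all $\tau\le n^{1/(2s+1)}/(\log n)^2$,*

$$\sup_{f\in H^{s_0}(M,A)\cap V^s_{d,\tau}(M',A)}E\|\hat f-f\|_2^2\le Cn^{-2s/(2s+1)},$$

$$\sup_{f\in H^{s_0}(M,A)\cap\Lambda^s(M',x_0,\delta)}E\big(\hat f(x_0)-f(x_0)\big)^2\le C(\log n/n)^{2s/(2s+1)} .$$

*If $s_0>0$, the first bound holds over $H^s(M,A)$ with a single constant for all finite $s\in[s_0,s_1]$.*

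*(b) Let $s_0>0$, $C_0>0$ and $1\le L\le\log n$. Suppose that an estimator of order $k$ satisfies*

$$\sup_{f\in H^s(M,A)}E\|\hat f-f\|_2^2\le C_0(L/n)^{2s/(2s+1)}\quad\text{for all finite }s\in[s_0,s_1].$$

*Then $k\ge cL^{-(s_0+1)}k_n$, where $c$ may depend on $C_0$ but not on $L$.*

With $L=1$, the two parts show that $k_n$ is the exact order required for global adaptation. The local rate, whose logarithm is the usual cost of pointwise adaptation (Lepski (1990), Brown and Low (1996)), comes with no increase in order. A local bound holding at every point integrates to the hypothesis of (b) with $L=\log n$. Hence local adaptation alone requires the same order up to logarithms.

With $s_0=0$, $M=AC_\psi$ and $s_1=\infty$, part (a) assumes no smoothness in advance. It gives global and local rates of the kind studied by Chicken (2001), for every $s>0$, from subsamples of size $O(\sqrt n)$.

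The last two theorems concern the restricted forms of averaging.

**Theorem 4** *Under the conditions of theorem 1, uniformly in the divisors $m$ of $n$,*

$$R^{\rm split}_m\big(F^s_{p,q}(M,A)\big)\asymp\min\Big\{n^{-\gamma/(\gamma+1)},\ n^{-2s/(2s+1)}\,m^{(2-p)/(p(2s+1))}\Big\}.$$

*In particular, the minimax rate is attainable if and only if $m$ stays bounded.*

**Theorem 5** *Under the conditions of theorem 1, for fixed $D$ and $1\le k\le n/\log n$,*

$$R^D_k\big(F^s_{p,q}(M,A)\big)\ge c\min\Big\{\big(n^\gamma(\log n)^{2-p}\big)^{-1/(\gamma+1)},\ n^{-2s/(2s+1)}\Big(\frac n{k\log n}\Big)^{(2-p)/(p(2s+1))}\Big\}.$$

*In particular, no $D$-bounded estimator of order $o(n/\log n)$ attains the minimax rate.*

Thus the small subsamples of theorem 1 suffice only because they overlap and the terms $h_S$ may be very large.

Theorem 5 is a lower bound only. All the lower bounds concern estimators of the form (2), so they do not apply if a nonlinear step follows the averaging. The range $p\le2/(2s+1)$ is not treated, and theorem 3 does not claim exact adaptation over Besov balls with $p<2$.

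## 4. Proofs

### *4.1 Preliminaries*

The first lemma bounds the risk of a U-statistic by a complex Gaussian integral. It combines the decomposition of Hoeffding (1948) with the isometry of Bargmann (1961). Let $\beta=(\beta_{ij})_{j\in B}$, and let $W$ have independent circular complex normal coordinates with mean zero and $E|W_j|^2=\sigma^2$.

**Lemma 1** *If $f\in\mathcal D(A)$, then $E\hat g=g(\beta)$ and, for every real $y$,*

$$E(\hat g-y)^2\le E|g(\beta+W)-y|^2 .$$

*Proof.* Put $\eta_a=\xi_a-\beta$. Expanding each multilinear form in (5) about $\beta$ gives

$$\hat g=g(\beta)+\sum_{h\ge1}\frac1{(n)_h}\sum_{|S|=h}g^{(h)}(\beta)[\eta_a:a\in S].$$

Terms belonging to different sets $S$ are centered and uncorrelated. Orthonormality of the wavelets gives $E(v\cdot\eta_a)^2\le A\|v\|_2^2$. Applying this to one argument at a time yields

$$\operatorname{var}\hat g\le\sum_{h\ge1}\frac{A^h}{h!\,(n)_h}\|g^{(h)}(\beta)\|_{HS}^2\le\sum_{\omega\ne0}\frac{\sigma^{2|\omega|}}{\omega!}\big(\partial^\omega g(\beta)\big)^2 .$$

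Here $HS$ denotes the Hilbert–Schmidt norm, $\omega$ is a multi-index, and the inequality $(n)_h\ge(n/3)^h$ was used. The monomials $W^\omega$ are orthogonal, with $E|W^\omega|^2=\omega!\,\sigma^{2|\omega|}$. The last sum therefore equals $E|g(\beta+W)-g(\beta)|^2$. Adding $(g(\beta)-y)^2$ completes the proof. ∎

The threshold function must now be controlled off the real axis.

**Lemma 2** *There are absolute constants $c_0\in(0,1)$ and $C_1$ with the following property. For $r\in[0,b]$ and $\zeta\in\mathbb C$, put $\Delta=|\zeta-r|/t$ and $\mathcal E=\exp(C_1l\Delta^2)$. Then*

$$|1-w(\zeta)|\le C_1\min(1,t/r)\,\mathcal E, \tag{8}$$

$$|w(\zeta)|\le C_14^{-l}\mathcal E\qquad\text{if }r\le c_0t. \tag{9}$$

*Proof.* Write $\varphi=x+\mathrm iy$, so that

$$\zeta/(2b)=\sin x\cosh y+\mathrm i\cos x\sinh y .$$

If $|\sin x|\ge3/4$, the real part differs from $r/(2b)$ by at least $(\cosh y)/4$. Otherwise the imaginary part has modulus at least $|y|/4$. In both cases $|y|\le2|\zeta-r|/b$, and so $\kappa|y|\le6\Delta$.

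Since $Q$ is the average of $e^{2\mathrm ih\varphi}$ over $|h|\le(\kappa-1)/2$, it follows that $|Q(\zeta)|\le e^{6\Delta}$. The definition of $Q$ also gives $|Q(\zeta)|\le2(t/|\zeta|)e^{6\Delta}$. Use the second bound when $|\zeta-r|\le r/2$. Otherwise use the first, together with $r/t\le2\Delta\le e^{2\Delta}$. With $v=Q^2$, this gives

$$|v(\zeta)|\le16\min(1,t/r)^2e^{16\Delta}. \tag{10}$$

Moreover $v(0)=1$ and $0\le v(r)\le1$. By (10) and Cauchy's estimate, there is an absolute $C_2\ge1$ such that

$$|v(\zeta)-v(r)|\le C_2\Delta\qquad\text{for }\Delta\le1 .$$

Take $c_0=1/(80C_2)$. The constant in the definition of $G$ is at most $3\sqrt l\,4^l$, so for complex $v$,

$$|G(v)|\le3\sqrt l\,|v|\,\{4|v|(1+|v|)\}^l. \tag{11}$$

*The case $\Delta\ge c_0$.* Here $1+\Delta\le C\Delta^2$. Thus (10) and (11) give

$$|1-w(\zeta)|\le\min(1,t/r)\exp(Cl\Delta^2).$$

Enlarging the constant in the exponent absorbs a factor $4^l$, which proves both (8) and (9).

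*The case $\Delta<c_0$.* If $r\le c_0t$, then $|\zeta|\le2c_0t$ and $|1-v(\zeta)|\le1/40$. Since $w=G(1-v)$, inequality (11) gives (9).

If $r/t$ exceeds a sufficiently large absolute constant, (10) gives $|v(\zeta)|\le\min(1/40,t/r)$. Then (8) follows from (11).

For the remaining $r$ it suffices to prove $|G(v(\zeta))|\le C\mathcal E$. For a point $u$ on the segment from $v(r)$ to $v(\zeta)$, write $1-2u=x'+\mathrm iy'$. Then $x'^2\le2$ and $|y'|\le2C_2\Delta\le1$, so

$$|4u(1-u)|^2=(1-x'^2)^2+2y'^2(1+x'^2)+y'^4\le1+7y'^2 .$$

Integrating $G'$ along the segment gives

$$|G(v(\zeta))-G(v(r))|\le C\sqrt l\,\Delta\exp(Cl\Delta^2)\le C\exp(C'l\Delta^2).$$

Since $0\le G(v(r))\le1$, the proof is complete. ∎

**Lemma 3** *There is an absolute constant $K$ with the following property. Let $f\in\mathcal D(A)$, $|B|\le l$, $r=\|\beta\|_2\le b$ and $t\ge K\sigma\sqrt l$. Let $\tilde\beta_j=\hat g_j$ if $t<b$, assuming that $\deg g_j\le n$, and let $\tilde\beta_j=0$ otherwise. Then*

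$$|E\tilde\beta_j-\beta_j|\le C|\beta_j|\min(1,t/r), \tag{12}$$

$$E(\tilde\beta_j-\beta_j)^2\le C\Big\{\beta_j^2\min(1,t^2/r^2)+\sigma^2I(r>c_0t)+\sigma^24^{-l}\Big\}. \tag{13}$$

*Proof.* The case $t\ge b$ is immediate. Otherwise (12) follows from (8) with $\zeta=r$.

Let $\zeta$ be a square root of $(\beta+W)\cdot(\beta+W)$ with nonnegative real part. Since

$$g_j(\beta+W)-\beta_j=W_jw(\zeta)-\beta_j(1-w(\zeta)),$$

lemma 1 gives

$$E(\tilde\beta_j-\beta_j)^2\le C\sigma^2\big(E|w(\zeta)|^4\big)^{1/2}+2\beta_j^2E|1-w(\zeta)|^2. \tag{14}$$

Put $Y=|\zeta-r|/\sigma$, so that $\mathcal E^4\le\exp(4C_1Y^2/K^2)$. The choice of root gives $|\zeta+r|\ge\max(r,|\zeta-r|)$. Hence

$$|\zeta-r|\max(r,|\zeta-r|)\le|\zeta^2-r^2|\le2|\beta\cdot W|+|W\cdot W|. \tag{15}$$

*Small blocks.* Suppose $r\le c_0t$. Inequality (15) implies $|\zeta-r|\le3\|W\|_2$. The variable $\|W\|_2^2/\sigma^2$ is a sum of at most $l$ independent standard exponentials, so $E\mathcal E^4\le2^l$ for large $K$. By (9), $(E|w|^4)^{1/2}\le C4^{-l}$, and consequently $E|1-w|^2\le C$. Now (14) gives (13).

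*Large blocks.* Suppose $r>c_0t$, and take $K\ge1/c_0$, so that $r\ge\sigma\sqrt l$. By (15), the event $Y>y$ implies

$$|\beta\cdot W|\ge r\sigma y/4\qquad\text{or}\qquad|W\cdot W|\ge\sigma^2y\max(\sqrt l,y)/2 .$$

The first event has probability $e^{-y^2/16}$. The variables $W_j^2/\sigma^2$ are independent and centered, with exponential tails. Bernstein's inequality, applied to the real and imaginary parts, gives

$$P(|W\cdot W|\ge\sigma^2x)\le4\exp\{-c\min(x^2/l,x)\}.$$

Therefore $P(Y>y)\le5e^{-cy^2}$ with an absolute $c$, and $E\mathcal E^4\le C$ for large $K$. Now (8) and (14) give (13). ∎

Summing (13) over a block bounds its risk by $C\{\min(r^2,t^2)+|B|\sigma^24^{-l}\}$, since $l\sigma^2\le t^2/K^2$. Each coefficient below level $i_0$ has variance at most $A/n$, and $\sum_{i\ge i_0}2^i4^{-l_i}\le2^{i_0}$. Thus, for every $f\in\mathcal D(A)$ with $|\beta_{ij}|\le e_i$, the estimator (7) satisfies

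$$E\|\hat f-f\|_2^2\le C\Big(\frac{2^{i_0}}n+\Sigma(f)\Big),\qquad\|E\hat f-f\|_2^2\le C\,\Sigma(f), \tag{16}$$

where, with $\beta_B$ the coefficients in block $B$ of level $i$,

$$\Sigma(f)=\sum_{i\ge i_0}\sum_B\min(\|\beta_B\|_2^2,t_i^2).$$

The final preliminary is an averaged form of Bernstein's inequality for polynomials, based on the classical Jackson kernel.

**Lemma 4** *For each $k\ge1$ there is a random variable $U\in[-1,1]$ such that $EU^2\le C/k^2$ and*

$$E\,P(U)^2\ge c\,P'(0)^2/k^2$$

*for every real polynomial $P$ of degree at most $k$. The constants are absolute.*

*Proof.* Let $J(x)=\sum_{|h|\le k}e^{\mathrm ihx}$. Let $\Phi$ have density proportional to $J^4$ on $[-\pi,\pi]$, and put $U=\sin\Phi$. Since $\int J^4\asymp k^3$ and $|J(x)|\le\min(2k+1,\pi/|x|)$, it follows that $EU^2\le C/k^2$.

The function $Z(x)=P(\sin x)J(x)^2$ is a trigonometric polynomial of degree at most $3k$, and $Z'(0)=(2k+1)^2P'(0)$. The Cauchy–Schwarz inequality and Parseval's identity give

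$$k^4P'(0)^2\le Z'(0)^2\le Ck^3\int Z^2\le Ck^6E\,P(U)^2. \qquad ∎$$

### *4.2 Lower Bounds at One Resolution Level*

Fix a level $i$ and put $N=2^i$. Write $\psi_j$ for $\psi_{ij}$; the Haar functions at level $i$ may be used instead. By (1), there is a constant $a_0\in(0,1]$ such that, if $b\le a_0N^{-1/2}$ and $\theta\in[-b,b]^N$, then

$$f_\theta=1+\sum_j\theta_j\psi_j$$

satisfies $|f_\theta-1|\le\min(1/4,A-1)$. In particular $f_\theta\in\mathcal D(A)$.

Fix $j$ and all coordinates of $\theta$ except $\theta_j$. Let $E_u$ denote expectation when $\theta_j=u$, and let $f_0$ be the density when $u=0$. Put

$$T=\langle\hat f,\psi_j\rangle,\qquad\mu(u)=E_uT .$$

If $\hat f$ has order $k$, then $\mu$ is a polynomial of degree at most $k$. Indeed, each term of (2) is integrated against a product of at most $k$ factors $f_0+u\psi_j$. The Cramér–Rao inequality gives

$$\mu'(0)^2\le n\operatorname{var}_0(T)\int\psi_j^2/f_0\le2n\operatorname{var}_0(T). \tag{17}$$

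**Lemma 5** *Define $t$ as follows:*

*(a) $t=b/k$, for estimators of order $k$;*

*(b) $t=\min(b,k^{-1/2})$, for split-sample estimators with groups of size $k$;*

*(c) $t=\min\{b/\log n,(k\log n)^{-1/2}\}$, for $D$-bounded estimators of order $k$, provided $b\ge1/n$.*

*In each case there is a random variable $V\in[-b,b]$, depending neither on $j$ nor on the fixed coordinates, such that $EV^2\le Ct^2$ and, for $0<\varepsilon\le1/2$,*

$$(1-\varepsilon)E_0T^2+\varepsilon E\big[E_V(T-V)^2\big]\ge c\min(1/n,\ \varepsilon t^2). \tag{18}$$

*Proof.* It may be assumed that $E_0T^2\le1/(28n)$, since otherwise (18) holds for any $V$. Then $|\mu'(0)|\le1/2$ by (17).

(a) Take $V=bU$, with $U$ from lemma 4. The polynomial $P(v)=\mu(bv)-bv$ has $|P'(0)|\ge b/2$. Hence $E(\mu(V)-V)^2\ge ct^2$, which gives (18).

(b) Take $V=t$. The argument is a change of measure, as in Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023), applied within each group. Write $T=T_1+\dots+T_m$, where $T_a$ depends only on group $a$. The likelihood ratio $L_a$ of $u=t$ against $u=0$ in that group satisfies

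$$\operatorname{var}_0L_a\le(1+2t^2)^k-1\le7kt^2 .$$

The $T_a$ are independent, so

$$|\mu(t)-\mu(0)|=\Big|\sum_a\operatorname{cov}_0(T_a,L_a)\Big|\le\big(7mkt^2\operatorname{var}_0T\big)^{1/2}\le t/2 .$$

Thus $\mu(0)^2+(\mu(t)-t)^2\ge t^2/8$, which gives (18).

(c) It will be shown that $\mu$ is close to a polynomial of much lower degree. Let $u=x+\mathrm iy$ with $|x|\le2b$. Then $f_0+x\psi_j\ge1/4$, so

$$\int|f_0+u\psi_j|\le\int\big(f_0+x\psi_j+2y^2\psi_j^2\big)=1+2y^2 .$$

It follows that $|\mu(u)|\le n^De^{2ky^2}$. Put

$$\eta=\min\big\{1,\ (\log n/(kb^2))^{1/2}\big\}\ge n^{-1/2}.$$

On the ellipse with foci $\pm1$ and semiaxes $\cosh\eta\le2$ and $\sinh\eta\le2\eta$, the function $v\mapsto\mu(bv)$ is bounded by $n^{D+8}$. Its $h$th Chebyshev coefficient therefore has modulus at most $2n^{D+8}e^{-h\eta}$ (Trefethen (2013), theorem 8.1).

Truncate the Chebyshev series at degree $k'=\lceil2(D+13)\eta^{-1}\log n\rceil$. The $h$th Chebyshev polynomial is bounded by 1 on $[-1,1]$, and its derivative at zero is bounded by $h$. So both the uniform error and the error in the derivative at zero are at most

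$$2n^{D+8}\sum_{h>k'}he^{-h\eta}\le8n^{D+8}\eta^{-2}e^{-k'\eta/2}\le8n^{-4}.$$

This is negligible compared with $b/k'\asymp t$. Apply the argument of (a) to the truncated series, with $k'$ in place of $k$. ∎

For $0<p\le2$, write

$$\alpha=(s-1/p)_+,\qquad\nu=p(s+1/2)-1,\qquad N_*=n^{1/(2s+1)} .$$

Then $\gamma=\nu+(2-p)(\alpha+1/2)$, and

$$\gamma-2\alpha=p(s-\alpha),\qquad2s-\gamma=(2-p)(s-\alpha),\qquad s-\alpha=\min(s,1/p). \tag{19}$$

The density $f_\theta$ belongs to $F^s_{p,q}(M,A)$ whenever $\sum_j|\theta_j|^p\le M^pN^{-\nu}$. Take

$$b=\min\big\{a_0N^{-1/2},\ (M^pN^{-\nu}/2)^{1/p}\big\}\asymp N^{-(\alpha+1/2)} .$$

**Lemma 6** *With this $b$, in each case of lemma 5,*

$$\sup_{f\in F^s_{p,q}(M,A)}E\|\hat f-f\|_2^2\ge c\min\big\{N/n,\ Nt^2,\ N^{-\nu}t^{2-p}\big\}. \tag{20}$$

*Proof.* Let the $\theta_j$ be independent, equal to zero with probability $1-\varepsilon$ and distributed as $V$ otherwise. Since $p\le2$, $E|\theta_j|^p\le C\varepsilon t^p$. Define

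$$\Omega_j=\Big\{\sum_{j'\ne j}|\theta_{j'}|^p\le M^pN^{-\nu}/2\Big\}.$$

With $\varepsilon=\min\{1/2,\ cN^{-\nu-1}t^{-p}\}$ and $c$ small, Markov's inequality gives $P(\Omega_j)\ge1/2$.

The event $\Omega_j$ does not involve $\theta_j$, and on it $f_\theta$ belongs to the class whatever the value of $\theta_j$. By Bessel's inequality, the maximal risk is at least

$$\sum_jE\Big[I(\Omega_j)\big(\langle\hat f,\psi_j\rangle-\theta_j\big)^2\Big].$$

Condition the $j$th term on the other coordinates and use (18). The sum is at least $cN\min(1/n,\varepsilon t^2)$, which is (20). ∎

Case (b) with $m=1$ covers all estimators. Taking $N\asymp N_*$ gives $t\asymp n^{-1/2}$ and recovers the familiar bound

$$R_n\big(F^s_{p,q}(M,A)\big)\ge cn^{-2s/(2s+1)},\qquad0<p\le2. \tag{21}$$

### *4.3 Proof of Theorem 1*

Put $N_k=(n/k^{2-p})^{1/(\gamma+1)}$. The claimed rate is of order $\max(N_*,N_k)/n$. By (19), $N_k\ge N_*$ exactly when $k\le N_*^{s-\alpha}$.

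*The lower bound*

By (21), only the case $k\le N_*^{s-\alpha}$ remains. Use lemma 6 in case (a), with $N\asymp N_k$. Then

$$N^{-\nu}t^{2-p}\asymp N^{-\gamma}k^{p-2}\asymp N/n,\qquad nt^2\asymp(N^{s-\alpha}/k)^p\ge c .$$

Each of the three terms in (20) is therefore at least $cN_k/n$.

*The upper bound*

By (1) and the Besov constraint, the class has an envelope $e_i=M_02^{-i(\alpha+1/2)}$. Take $2^{i_0}\asymp\max(N_*,N_k)$. Since $p<2$,

$$\sum_B\min(\|\beta_B\|_2^2,t_i^2)\le t_i^{2-p}\sum_B\|\beta_B\|_2^p\le t_i^{2-p}\|\beta_i\|_p^p\le Ct_i^{2-p}2^{-i\nu}. \tag{22}$$

The condition $p>2/(2s+1)$ says that $\nu>0$. Inserting (6) gives

$$\Sigma(f)\le C\sum_{i\ge i_0}l_i^3\big(n^{p/2-1}2^{-i\nu}+k^{p-2}2^{-i\gamma}\big)\le C\big(n^{p/2-1}2^{-i_0\nu}+k^{p-2}2^{-i_0\gamma}\big).$$

The two terms on the right are at most $CN_*/n$ and $CN_k/n$. The result follows from (16). ∎

### *4.4 Proof of Theorem 2*

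*The lower bound*

The class contains $F^s_{2,\infty}(M,A)$, so (21) supplies the first term. It remains to consider $\sqrt{n\tau}/k\ge N_*$.

Use Haar functions, with $N$ the least power of two not below $\sqrt{n\tau}/k$, and let $b=a_0N^{-1/2}$. Then $N\ge\tau$. If at most $\tau'=\lfloor\tau/3\rfloor$ coordinates of $\theta$ are nonzero, $f_\theta$ is a step function with at most $\tau$ breakpoints.

Repeat the proof of lemma 6 in case (a), with $\varepsilon=\tau'/(2N)$. Now $\Omega_j$ is the event that fewer than $\tau'$ of the other coordinates are nonzero, and again $P(\Omega_j)\ge1/2$. The maximal risk is at least

$$c\min\Big\{\frac Nn,\ \frac\tau{Nk^2}\Big\}\asymp\frac1k\sqrt{\frac\tau n}.$$

*The upper bound*

Take $e_i=AC_\psi2^{-i/2}$ and $2^{i_0}\asymp\max(N_*,\sqrt{n\tau}/k)$. Call a block irregular if the support of one of its wavelets contains a breakpoint or an endpoint of $[0,1]$. There are at most $C\tau$ irregular blocks at each level.

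On the other blocks the coefficients of $f_2$ vanish, so their contribution to $\Sigma(f)$ is at most $C2^{-2i_0s}$. Since $l_i\le i+1$, the irregular blocks contribute at most

$$C\tau\sum_{i\ge i_0}\min(b_i^2,t_i^2)\le C\tau\sum_{i\ge i_0}\Big\{l_i\min(n^{-1},2^{-i})+\frac{l_i^32^{-i}}{k^2}\Big\}\le C\tau\Big\{\frac{(\log n)^2}n+\frac{2^{-i_0}}{k^2}\Big\}.$$

The bound on $\tau$, the choice of $i_0$ and (16) complete the proof. ∎

### *4.5 Proof of Theorem 3*

*Choice of the estimator*

Take $e_i=M2^{-i(s_0+1/2)}$. Let $2^{i_0}$ be the least power of two not below $n^{1/(2s_1+1)}$, with $i_0=0$ if $s_1=\infty$. Since

$$\sup_{i\ge i_0}l_ie_i\sqrt n\le C\sqrt n\,2^{-i_0(s_0+1/2)}\le Ck_n,$$

there is an integer $k\le Ck_n$ for which (6) reduces to $t_i=K\sigma\sqrt{l_i}$ at every level. Also $2^{i_0}/n\le2n^{-2s/(2s+1)}$ for $s\le s_1$.

*The global risk*

Level $i$ has at most $2^{i+1}/l_i$ blocks. The regular blocks therefore contribute to $\Sigma(f)$ at most

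$$C\sum_i\min(2^i/n,\ 2^{-2is})\le Cn^{-2s/(2s+1)} .$$

As in section 4.4, the irregular blocks contribute at most $C(\tau+1)(\log n)^2/n$. Now apply (16).

For $f\in H^s(M,A)$ the displayed bound applies to all blocks. Splitting the sum at $2^i=N_*$ shows that its constant is uniform over $s\ge s_0>0$.

*The local risk*

Let $f\in H^{s_0}(M,A)\cap\Lambda^s(M',x_0,\delta)$. The density is continuous at $x_0$, so its wavelet series converges there to $f(x_0)$. If the arc supporting $\psi_{ij}$ lies within distance $\rho$ of $x_0$, then

$$|\beta_{ij}|\le C2^{-i/2}\rho^s .$$

This follows from the vanishing moments when $\rho\le\delta$, and from (1) otherwise. Thus, if $\psi_{ij}(x_0)\ne0$ and $B$ is the block containing $j$,

$$|\beta_{ij}|\le C2^{-i(s+1/2)},\qquad\|\beta_B\|_2\le C\sqrt{l_i}\,l_i^s\,2^{-i(s+1/2)} .$$

The inequality $\|\beta_B\|_2>c_0t_i$ can then hold only if $2^{i(2s+1)}\le Cn(i+1)^{2s}$. This requires

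$$2^i\le N':=C\big(n(\log n)^{2s}\big)^{1/(2s+1)} .$$

By Minkowski's inequality, (1) and (13), the root mean squared error at $x_0$ is at most a constant multiple of

$$\sqrt{\frac{2^{i_0}}n}+\sum_{i\ge i_0}2^{i/2}\Big\{\min\Big(2^{-i(s+1/2)},\sqrt{\frac{i+1}n}\Big)+\frac{I(2^i\le N')+2^{-l_i}}{\sqrt n}\Big\}.$$

Split the sum of the minima at $2^i=(n/\log n)^{1/(2s+1)}$. It is at most $C(\log n/n)^{s/(2s+1)}$. The indicators contribute $C(N'/n)^{1/2}$, which has the same order. The remaining terms contribute $C(2^{i_0}/n)^{1/2}$. This proves (a).

*The necessary order*

Put $n'=n/L$ and $N_1=(n')^{1/(2s_1+1)}$, with $N_1=1$ if $s_1=\infty$. Let $N=2^i$ be the least power of two not below $\max(4C_0,2)LN_1$, and let

$$b=\min(M,a_0)N^{-(s_0+1/2)} .$$

Write $\mu_j(\theta)=E_{f_\theta}\langle\hat f,\psi_j\rangle$. For a vector $\epsilon$ of independent random signs, define

$$\bar\mu(u)=\frac1NE_\epsilon\sum_j\epsilon_j\mu_j(u\epsilon),\qquad|u|\le b .$$

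This is a polynomial of degree at most $k$, and $\bar\mu'(0)=N^{-1}\sum_j\partial_j\mu_j(0)$. The uniform density belongs to every $H^s(M,A)$, so the risk there is at most $C_0LN_1/n$. The first inequality of (17), with $f_0=1$, gives

$$\bar\mu'(0)^2\le C_0LN_1/N\le1/4. \tag{23}$$

For $|u|\le b$, put $\lambda=\max(1,\sqrt{n'}\,|u|/M)$, and define $s$ by $N^{2s+1}=n'/\lambda^2$. Then $f_{u\epsilon}\in H^s(M,A)$. Since $N\ge N_1$, it follows that $s\le s_1$. Also $s\ge s_0$, because $|u|\le b$ and $N^{2s_0+1}\le n'$ for large $n$. The risk at $f_{u\epsilon}$ is therefore at most $C_0N\lambda^{2/(2s+1)}/n'$. By the Cauchy–Schwarz inequality,

$$(\bar\mu(u)-u)^2\le\frac{C_0}{n'}\Big(1+\frac{n'u^2}{M^2}\Big)^{1/(2s_0+1)} .$$

Apply lemma 4 to $P(v)=\bar\mu(bv)-bv$, and put $t=b/k$. By (23) and Jensen's inequality,

$$cn't^2\le C_0(1+Cn't^2)^{1/(2s_0+1)} .$$

The exponent is less than 1, so $n't^2\le C$. Hence

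$$k\ge cb\sqrt{n'}\ge cL^{-(s_0+1)}k_n. \qquad ∎$$

### *4.6 Proofs of Theorems 4 and 5*

For $x\ge1$, put

$$N(x)=N_*\,x^{(2-p)/(p(2s+1))} .$$

This is the solution $N$ of $N^{-\nu}(n/x)^{p/2-1}=N/n$.

*The lower bound in theorem 4*

Use lemma 6 in case (b), with $k=n/m$ and $N\asymp\min\{n^{1/(\gamma+1)},N(m)\}$. Then

$$N^{-\nu}t^{2-p}\asymp\min\{N^{-\gamma},\ N^{-\nu}k^{p/2-1}\}\ge cN/n .$$

Since $2\alpha<\gamma$, it follows that $b^2\ge c/n$, and hence $t^2\ge c/n$. So (20) is at least $cN/n$, as claimed.

*The upper bound in theorem 4*

An estimator of order 1 is a split-sample estimator, so theorem 1 gives the first term of the minimum.

For the second, compute (7) within each group, with sample size and order both equal to $k$. Use the envelope of section 4.3 and $2^{i_0}\asymp N(m)$. Since $l_ib_i$ is bounded, $t_i\le C\sqrt{l_i/k}$. By (22),

$$\Sigma(f)\le Ck^{p/2-1}2^{-i_0\nu}\le CN(m)/n .$$

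Averaging the $m$ independent estimates leaves the bias unchanged and divides the variance by $m$. Both parts of (16) now bound the risk by

$$C\Big\{\frac{2^{i_0}}{mk}+\Sigma(f)\Big\}\le C\frac{N(m)}n .$$

*The lower bound in theorem 5*

Use lemma 6 in case (c), with

$$N\asymp\min\Big\{\big(n/(\log n)^{2-p}\big)^{1/(\gamma+1)},\ N\big(n/(k\log n)\big)\Big\}.$$

Since $2\alpha<\gamma$, it follows that $b\ge n^{-1/2}\log n$ for large $n$. Together with $k\le n/\log n$, this gives $t^2\ge1/n$. Moreover,

$$N^{-\nu}t^{2-p}\asymp\min\big\{N^{-\gamma}(\log n)^{p-2},\ N^{-\nu}(k\log n)^{p/2-1}\big\}\ge cN/n .$$

Thus (20) is at least $cN/n$, which is the stated bound.

Finally, $\gamma<2s$ by (19). The first term of the minimum in each theorem therefore exceeds the minimax rate by a power of $n$, and the last assertions of both theorems follow. ∎

# References

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47** 720–757.

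Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14** 187–214.

Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* **30** 927–961.

Buja, A. and Stuetzle, W. (2016). Smoothing effects of bagging: von Mises expansions of bagged statistical functionals. Preprint.

Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Chicken, E. (2001). Density estimation in Besov spaces via block thresholding. Technical Report 01-12, Department of Statistics, Purdue University.

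Chicken, E. and Cai, T. (2005). Block thresholding for density estimation: local and global adaptivity. *J. Multivariate Anal.* **95** 76–106.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM J. Comput.* **39** 3441–3462.

Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

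Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* **17**(26) 1–41.

Nemirovskii, A., Polyak, B. and Tsybakov, A. (1985). Rate of convergence of nonparametric estimates of maximum-likelihood type. *Problems Inform. Transmission* **21** 258–272.

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** 1833–1858.

Szabó, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. *J. Mach. Learn. Res.* **20**(87) 1–30.

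Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice.* SIAM, Philadelphia.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* **113** 1228–1242.

Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* **16** 3299–3340.
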